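\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Sharp Comparison of Rademacher\\ and Gaussian Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rademacher and Gaussian complexities are two standard measures of capacity in machine learning. For a finite set $T\subset[0,1]^n$, a theorem of Talagrand bounds the difference of their unnormalized versions by a multiple of $n^{1/4}(\log|T|)^{3/4}$. The true order of this difference has remained open.

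We show that it is at most $20\log|T|$, which is optimal up to the constant. For classes of VC dimension $d$, the largest difference between the normalized complexities is of order exactly $(d/n)\log(en/d)$. So is the largest difference between the expected uniform deviation and its Gaussian approximation. These results come from a dimension-free normal approximation for PAC-Bayes functionals: replacing independent bounded summands by Gaussian ones costs no more than a constant shift of the temperature.
\end{abstract}

\section{Introduction}

Rademacher and Gaussian complexities are basic tools of statistical learning theory. They were developed as measures of capacity in \cite{Koltchinskii} and \cite{BM}, and are now textbook material (see for example \cite{MRT} and \cite{Wainwright}).

The two quantities play different roles. Rademacher averages arise from symmetrization and control the deviation of empirical risks from true risks. Gaussian averages are easier to study, since they are rotation invariant and obey comparison inequalities. One would therefore like to know how much is lost in passing from one to the other.

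The classical additive estimate replaces the maximum by a smooth function and applies a normal approximation to that function. Balancing the two resulting errors produces a power of the sample size. In this paper we bound the error of the normal approximation by a Fisher information and absorb it into an entropy term. This removes the dependence on the sample size altogether.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs and let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables. For a finite set $T\subset\R^n$ put
$$
r(T)=\E\max_{t\in T}\sum_{i=1}^n\varepsilon_it_i,
\qquad
g(T)=\E\max_{t\in T}\sum_{i=1}^n\gamma_it_i.
$$
If $T$ is the restriction of a class of functions to a sample of size $n$, then $r(T)/n$ and $g(T)/n$ are the empirical Rademacher and Gaussian complexities of the class. Throughout, $C$ and $c$ denote positive absolute constants.

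The oldest comparison is multiplicative (see \cite[Section 4.2]{LT}).

\begin{theorem}[Multiplicative comparison]\label{thm:mult}
For every finite $T\subset\R^n$,
$$
\sqrt{2/\pi}\;r(T)\le g(T)\le C\sqrt{\log(2n)}\;r(T).
$$
\end{theorem}

For bounded classes, Talagrand \cite{Talagrand} proved an additive comparison.

\begin{theorem}[Talagrand]\label{thm:tal}
For every finite $T\subset[0,1]^n$,
\begin{equation}\label{eq:tal}
|r(T)-g(T)|\le Cn^{1/4}(\log|T|)^{3/4}.
\end{equation}
\end{theorem}

Sharma \cite{Sharma} refined the dependence on the geometry of $T$, but the worst case of that bound is again \eqref{eq:tal}. We determine the correct order.

\begin{theorem}\label{thm:main}
For every finite $T\subset[0,1]^n$,
\begin{equation}\label{eq:main}
|r(T)-g(T)|\le 20\log|T|.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:cube}
For $T=\{0,1\}^k\times\{0\}^{n-k}$ one has $r(T)-g(T)=(\frac12-\frac1{\sqrt{2\pi}})k\ge k/10$. Also $0\le r(T),g(T)\le n$ for every $T\subset[0,1]^n$. Hence the largest difference among sets with at most $p$ points is of order $\min\{\log p,n\}$.
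\end{remark}

The same argument applies to general independent summands, and in a form where no cardinality appears. Fix a probability vector $\nu\in\R^p$ with positive entries, called the prior. For a temperature $\tau>0$ and $x\in\R^p$ define
\begin{equation}\label{eq:softmax}
\Phi_\tau(x)=\tau\log\sum_{j=1}^p\nu_je^{x_j/\tau}
=\max_q\bigl\{q\cdot x-\tau\KL(q\|\nu)\bigr\},
\end{equation}
where $q$ ranges over probability vectors. This is the functional that underlies PAC-Bayes bounds \cite{Catoni}.

Write $\osc(x)=\max_jx_j-\min_jx_j$. We say that a centered, square integrable random vector $X$ in $\R^p$ \emph{has scale} $B>0$ if
\begin{equation}\label{eq:scale}
\E\bigl[(v\cdot X)^2e^{\osc(X)/B}\bigr]\le e\,\E(v\cdot X)^2\qquad\text{for all }v\in\R^p.
\end{equation}
This holds, in particular, whenever $\osc(X)\le B$ almost surely.

\begin{theorem}\label{thm:general}
Let $S=X_1+\dots+X_n$ be a sum of independent centered random vectors of scale $B$, and let $G$ be a centered Gaussian vector with the same covariance as $S$. Then for every prior $\nu$, every $w\in\R^p$ and every $\tau\ge140B$,
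\begin{equation}\label{eq:temp}
\E\Phi_{\tau+70B}(w+S)\le\E\Phi_\tau(w+G)\le\E\Phi_{\tau-70B}(w+S).
\end{equation}
In particular,
\begin{equation}\label{eq:max}
\Bigl|\E\max_j(w_j+S_j)-\E\max_j(w_j+G_j)\Bigr|\le210B\log p.
\end{equation}
\end{theorem}

The summands need not be symmetric or identically distributed. The covariance may be singular, and no lower bound on the variances is required.

Now let $\mathcal C$ be a countable family of measurable subsets of a probability space $(\mathcal X,P)$. Let $P_n$ be the empirical measure of $n$ independent points with law $P$. Let $G_P$ be the centered Gaussian process on $\mathcal C$ with covariance $P(A\cap A')-P(A)P(A')$.

\begin{theorem}\label{thm:vc}
Let $1\le d\le n$ and let $\mathcal C$ have VC dimension at most $d$. For any points $x_1,\dots,x_n$, the set $T=\{(\mathbf 1_A(x_i))_{i\le n}:A\in\mathcal C\}$ satisfies
\begin{equation}\label{eq:vc1}
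\Bigl|\frac{r(T)}n-\frac{g(T)}n\Bigr|\le20\,\frac dn\log\frac{en}d.
\end{equation}
For every bounded function $w:\mathcal C\to\R$,
\begin{equation}\label{eq:vc2}
\Bigl|\E\sup_{\mathcal C}\bigl(w+P-P_n\bigr)
-\E\sup_{\mathcal C}\Bigl(w+\frac{G_P}{\sqrt n}\Bigr)\Bigr|
\le C\,\frac dn\log\frac{en}d.
\end{equation}
For every pair $1\le d\le n$, both bounds are attained up to an absolute factor, the second one with $w=0$.
\end{theorem}

\begin{remark}
Let $\mathcal C$ consist of the error sets of a class of classifiers. With $w=0$, the first term in \eqref{eq:vc2} is the expected uniform generalization gap. With $w=-P$, it is minus the expected training error of empirical risk minimization. Thus the Gaussian model predicts both quantities, for every distribution, to within the rate usually associated with realizable learning.
\end{remark}

\section{Preliminaries}

\subsection{Growth function and packing numbers}

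\begin{definition}
The growth function $m_n(\mathcal C)$ is the largest number of distinct traces of $\mathcal C$ on $n$ points. The family has VC dimension at most $d$ if $m_{d+1}(\mathcal C)<2^{d+1}$.
\end{definition}

For such a family, the Sauer--Shelah lemma gives $m_n(\mathcal C)\le(en/d)^d$ when $n\ge d$. We also need the packing bound of \cite{Haussler}.

\begin{theorem}[Haussler]\label{thm:haussler}
Let $\mathcal C$ have VC dimension at most $d$ and let $0<\delta\le1$. A subfamily whose distinct members satisfy $P(A\triangle A')>\delta$ has at most $e(d+1)(2e/\delta)^d$ elements.
\end{theorem}

\subsection{The soft maximum}

The function $\Phi_\tau$ is convex and vanishes at $0$. Adding a constant to all coordinates adds the same constant to $\Phi_\tau$. The second formula in \eqref{eq:softmax} gives
\begin{equation}\label{eq:subadd}
\Phi_{\tau+\tau'}(x+y)\le\Phi_\tau(x)+\Phi_{\tau'}(y).
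\end{equation}
If $\nu$ is uniform, then
\begin{equation}\label{eq:sandwich}
\max_jx_j-\tau\log p\le\Phi_\tau(x)\le\max_jx_j.
\end{equation}

\subsection{Gaussian tools}

The following theorem is proved in \cite{Prekopa}.

\begin{theorem}[Pr\'ekopa]\label{thm:prekopa}
If $f$ is log-concave on $\R^p\times\R^k$, then $x\mapsto\int f(x,y)\,dy$ is log-concave on $\R^p$.
\end{theorem}

The next lemma lets us treat a Gaussian factor as if it were bounded.

\begin{lemma}\label{lem:quasi}
Let $Z$ be a centered Gaussian vector and let $Y$ be a linear functional of $Z$ with $\Var Y\le B^2$. If $f\ge0$ is continuous and has convex sublevel sets, then
$$
\E\bigl[|Y|f(Z)\bigr]\le3B\,\E f(2Z).
$$
\end{lemma}

\begin{proof}
We may assume $\Var Y>0$. Write $\gamma=Y/\sqrt{\Var Y}$ and $Z=\gamma v+Z'$, where $v$ is a fixed vector and $Z'$ is a centered Gaussian vector independent of $\gamma$. The density of $\gamma$ at $t$, multiplied by $|t|$ and divided by the density of $2\gamma$ at $t$, equals $2|t|e^{-3t^2/8}\le3/2$. Therefore
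$$
\E\bigl[|Y|f(Z)\bigr]\le\tfrac32B\,\E f(2\gamma v+Z').
$$
The point $2\gamma v+Z'$ lies on the segment with endpoints $2\gamma v\pm2Z'$, so the value of $f$ there is at most the sum of its values at the endpoints. Each endpoint has the law of $2Z$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}

We replace the summands one at a time, following Lindeberg. Comparing maxima through $\Phi_\tau$ is the method of \cite{Talagrand}, \cite{Chatterjee} and \cite{CCK}. We combine it with three devices known from other settings. Gaussian-smoothed maxima serve as potentials in online learning \cite{ALST}. The log-concavity of their partial derivatives is a standard consequence of Pr\'ekopa's theorem in discrete choice theory \cite{CN}. Infimal convolutions are used in \cite{Maurey} to pass from one variable to many.

\subsection{The smoothed maximum}

Fix $\tau>0$. By a \emph{potential} we mean a function
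$$
u(x)=\E\Phi_\tau(x+\Gamma),
$$
where $\Gamma$ is a centered, possibly degenerate, Gaussian vector. It is smooth, and its partial derivatives are
$$
\pi_j(x)=\E\rho_j(x+\Gamma),
\qquad\text{where}\quad
\rho_j(x)=\nu_je^{(x_j-\Phi_\tau(x))/\tau}.
$$
They are positive and sum to $1$. Each $\rho_j$ is log-concave because $\Phi_\tau$ is convex. Writing $\Gamma$ as a linear image of a standard normal vector, we see from Theorem \ref{thm:prekopa} that each $\pi_j$ is log-concave.

Fix a point $x$ and abbreviate $\pi=\pi(x)$. Define an inner product and a linear operator on $\R^p$ by
$$
\langle z,z'\rangle=\sum_j\pi_jz_jz_j',
\qquad
(Lz)_j=z\cdot\nabla\log\pi_j(x),
$$
and put $\|z\|^2=\langle z,z\rangle$. Thus $\|Lz\|^2$ is the Fisher information of the family $\pi(\cdot)$ at $x$ in the direction $z$.

The bilinear form $\langle z',Lz\rangle$ is the Hessian of $u$ at $x$, so $L$ is self-adjoint. Moreover, $\tau\langle z,Lz\rangle$ is the expected variance of $z$ under the weights $\rho(x+\Gamma)$, which is at most $\|z\|^2$. Hence
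\begin{equation}\label{eq:spec}
\text{the spectrum of $L$ lies in }[0,1/\tau].
\end{equation}
Since $z\cdot\nabla\rho_j=\rho_j(z_j-\rho\cdot z)/\tau$, there are probability vectors $b_1,\dots,b_p$, not depending on $z$, such that
\begin{equation}\label{eq:L}
(Lz)_j=\frac{z_j-b_j\cdot z}\tau,
\qquad\text{and so}\qquad
|(Lz)_j|\le\frac{\osc(z)}\tau.
\end{equation}
By log-concavity, $\log\pi_j$ lies below its tangent plane, that is,
\begin{equation}\label{eq:tangent}
\pi_j(x+z)\le\pi_je^{(Lz)_j}\qquad\text{for all }z.
\end{equation}

Consider the Taylor remainders
\begin{align*}
R_j(z)&=\pi_j(x+z)-\pi_j-\pi_j(Lz)_j,\\
D(z)&=u(x+z)-u(x)-\pi\cdot z-\tfrac12\langle z,Lz\rangle.
\end{align*}
Using $\sum_j\pi_j(\cdot)\equiv1$, and differentiating $\theta\mapsto D(\theta z)$, we obtain
\begin{equation}\label{eq:D}
\sum_jR_j(z)=0,
\qquad
D(z)=\int_0^1\sum_jz_jR_j(\theta z)\,d\theta.
\end{equation}
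We write $\varphi(a)=e^a-1-a$, so that $0\le\varphi(a)\le\frac12a^2e^{|a|}$.

\begin{lemma}\label{lem:taylor}
For every $z\in\R^p$,
$$
|D(z)|\le\tfrac16\osc(z)\,e^{\osc(z)/\tau}\,\|Lz\|^2.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:tangent}, $R_j(\theta z)\le\pi_j\varphi(\theta(Lz)_j)$. The numbers $R_j(\theta z)$ sum to zero, so their positive and negative parts have the same total. Together with \eqref{eq:L}, this gives for $0\le\theta\le1$
$$
\Bigl|\sum_jz_jR_j(\theta z)\Bigr|
\le\osc(z)\sum_jR_j(\theta z)^+
\le\frac{\theta^2}2\osc(z)\,e^{\osc(z)/\tau}\|Lz\|^2.
$$
It remains to integrate in $\theta$.
\end{proof}

The oscillation of a Gaussian vector may grow with $p$. The next lemma avoids this loss.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centered Gaussian vector with $\Var(Z_j-Z_k)\le B^2$ for all $j,k$. If $\tau\ge140B$, then
$$
|\E D(Z)|\le13B\,\E\|LZ\|^2.
$$
\end{lemma}

\begin{proof}
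Define
$$
h_j(z)=1-\frac{\pi_j(x+z)}{\pi_je^{(Lz)_j}},
\qquad
\psi(a)=\varphi(a)+\tfrac12(e^a-1)^2=\tfrac12\varphi(2a).
$$
By \eqref{eq:tangent}, $0\le h_j\le1$. Since $1-h_j$ is log-concave, $h_j$ has convex sublevel sets. With $a=(Lz)_j$ and $h=h_j(z)$ we have
$$
\frac{R_j(z)}{\pi_j}=\varphi(a)-h-(e^a-1)h,
\qquad
|(e^a-1)h|\le\tfrac12(e^a-1)^2+\tfrac12h.
$$
Consequently,
\begin{equation}\label{eq:Rh}
|R_j(z)|\le\pi_j\bigl(\psi(a)+\tfrac32h\bigr),
\qquad
R_j(z)\le\pi_j\bigl(\psi(a)-\tfrac12h\bigr).
\end{equation}
Summing the second inequality over $j$ gives
\begin{equation}\label{eq:hsum}
\sum_j\pi_jh_j(z)\le2\sum_j\pi_j\psi((Lz)_j).
\end{equation}

Put $\alpha_j^2=\Var(LZ)_j$ and $\mathcal I=\E\|LZ\|^2=\sum_j\pi_j\alpha_j^2$. By \eqref{eq:L} and Minkowski's inequality, $\alpha_j\le B/\tau\le1/140$. Let $Y_j=Z_j-Z_1$ and $0\le\theta\le1$. Lemma \ref{lem:quasi} and \eqref{eq:hsum} yield
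$$
\sum_j\pi_j\E\bigl[|Y_j|h_j(\theta Z)\bigr]
\le3B\sum_j\pi_j\E h_j(2\theta Z)
\le3B\sum_j\pi_j\bigl(e^{8\theta^2\alpha_j^2}-1\bigr)
\le24.1\,\theta^2B\,\mathcal I.
$$
Next, $\psi(a)\le a^2e^{2|a|}$. For a standard normal $\gamma$ and $t=4/140$,
$$
\E\gamma^4e^{t|\gamma|}\le2\,\E\gamma^4e^{t\gamma}=2e^{t^2/2}(3+6t^2+t^4)\le7.
$$
The Cauchy--Schwarz inequality therefore gives
$$
\sum_j\pi_j\E\bigl[|Y_j|\psi(\theta(LZ)_j)\bigr]\le\sqrt7\,\theta^2B\,\mathcal I.
$$
Since the $R_j$ sum to zero, $\sum_jZ_jR_j(\theta Z)=\sum_jY_jR_j(\theta Z)$. By \eqref{eq:D} and the first inequality in \eqref{eq:Rh},
$$
|\E D(Z)|\le\bigl(\sqrt7+\tfrac32\cdot24.1\bigr)B\,\mathcal I\int_0^1\theta^2\,d\theta\le13B\,\mathcal I.\qedhere
$$
\end{proof}

\subsection{Replacing one summand}

We first record two consequences of \eqref{eq:scale}. Let $X$ have scale $B$. Jensen's inequality, applied under the law of $X$ weighted by $(v\cdot X)^2$, gives
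\begin{equation}\label{eq:scale2}
\E\bigl[(v\cdot X)^2e^{\eta\osc(X)/B}\bigr]\le e^\eta\,\E(v\cdot X)^2,\qquad0\le\eta\le1.
\end{equation}
It also gives $\E[(v\cdot X)^2\osc(X)]\le B\,\E(v\cdot X)^2$. If $Y$ is the difference of two coordinates of $X$, it follows that $(\E Y^2)^{3/2}\le\E|Y|^3\le B\,\E Y^2$, and so
\begin{equation}\label{eq:var}
\Var Y\le B^2.
\end{equation}

For $0<\kappa<\tau$, a sign $s\in\{1,-1\}$ and a potential $u$, define
\begin{equation}\label{eq:K}
K_su(w)=\inf_{y\in\R^p}\bigl\{s\,u(w-sy)+\Phi_\kappa(y)\bigr\}.
\end{equation}
The two signs will give the two inequalities in \eqref{eq:temp}.

\begin{lemma}\label{lem:attained}
The infimum in \eqref{eq:K} is attained.
\end{lemma}

\begin{proof}
The objective does not change when a constant is added to all coordinates of $y$. We may therefore take $y_j=\kappa\log(q_j/\nu_j)$, with $q$ in the open simplex. The objective becomes $s\tau f(q)$, where
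$$
f(q)=\E\log\sum_jc_jq_j^{-s\lambda},\qquad\lambda=\kappa/\tau\in(0,1),
$$
and the $c_j$ are positive random variables with integrable logarithms. If $s=1$, then $f$ tends to $+\infty$ at the boundary of the simplex, and so has an interior minimum.

If $s=-1$, then $f$ is continuous on the closed simplex, and we must show that its maximum is interior. Suppose that $q_k=0$, and let $e_k$ be the $k$-th vertex. For $0<t<1$, concavity of the logarithm gives
$$
f((1-t)q+te_k)-f(q)\ge\lambda\log(1-t)+t^\lambda\,\E\log\Bigl(1+\frac{c_k}{\sum_jc_jq_j^\lambda}\Bigr).
$$
The right side is positive for small $t$, so $q$ is not a maximizer.
\end{proof}

In particular, $K_su$ is finite. It is Lipschitz because $u$ is. The next lemma is the main step. Moving $y$ in response to a summand gains a multiple of the Fisher information, and this gain pays for both Taylor remainders.

\begin{lemma}\label{lem:step}
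Let $X$ have scale $B$ and let $Z$ be a centered Gaussian vector with the same covariance. Let $u$ be a potential and put $\tilde u(x)=\E u(x+Z)$. Suppose that, for some $\beta\ge0$ and at every base point $x$,
\begin{equation}\label{eq:beta}
|\E D(Z)|\le\beta\,\E\|LZ\|^2.
\end{equation}
If $\kappa\ge5(\beta+B)$ and $\tau\ge\max\{2\kappa,12B\}$, then for both signs $s$ and all $w$,
$$
\E K_su(w+X)\le K_s\tilde u(w).
$$
\end{lemma}

\begin{proof}
Put $\eta=B/\tau\le1/12$. The function $\tilde u$ is again a potential. Let $y$ attain the infimum defining $K_s\tilde u(w)$, and set $x=w-sy$. Let $\pi$, $L$ and $D$ be associated with $u$ at this point $x$. Define
$$
a=LX,\qquad z=X-s\kappa a,\qquad\mathcal I=\E\|a\|^2=\E\|LZ\|^2.
$$
Both $a$ and $z$ are centered. Testing the infimum in $K_su(w+X)$ at $y+\kappa a$ gives
\begin{equation}\label{eq:test}
K_su(w+X)\le s\,u(x+z)+\Phi_\kappa(y+\kappa a).
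\end{equation}

We begin with the second term. Let $q=\nabla\Phi_\kappa(y)$. Optimality of $y$ gives $q=\nabla\tilde u(x)$. By \eqref{eq:L} and \eqref{eq:var} we have $\Var(LZ)_j\le\eta^2$, so \eqref{eq:tangent} yields
$$
q_j=\E\pi_j(x+Z)\le\pi_j\,\E e^{(LZ)_j}\le e^{\eta^2/2}\pi_j.
$$
By \eqref{eq:L} and \eqref{eq:scale2}, $\E\varphi(a_j)\le\frac12e^\eta\,\E a_j^2$. Using $\log t\le t-1$ and $\E a_j=0$, we get
\begin{equation}\label{eq:cost}
\begin{split}
\E\Phi_\kappa(y+\kappa a)-\Phi_\kappa(y)
&=\kappa\,\E\log\sum_jq_je^{a_j}
\le\kappa\sum_jq_j\,\E\varphi(a_j)\\
&\le\tfrac12e^{\eta+\eta^2/2}\kappa\,\mathcal I\le0.55\,\kappa\,\mathcal I.
\end{split}
\end{equation}

We turn to the first term. Since $X$ and $Z$ have the same covariance,
\begin{equation}\label{eq:expand}
\E u(x+z)-\tilde u(x)
=\tfrac12\E\bigl[\langle z,Lz\rangle-\langle X,LX\rangle\bigr]+\E D(z)-\E D(Z).
\end{equation}
By self-adjointness of $L$, \eqref{eq:spec} and $\tau\ge2\kappa$,
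\begin{equation}\label{eq:gain}
\frac s2\bigl[\langle z,Lz\rangle-\langle X,LX\rangle\bigr]
=-\kappa\|a\|^2+\frac{s\kappa^2}2\langle a,La\rangle
\le-\frac34\kappa\|a\|^2.
\end{equation}
By \eqref{eq:L}, $\osc(z)\le(1+2\kappa/\tau)\osc(X)\le2\osc(X)$. By \eqref{eq:spec}, $\|Lz\|=\|a-s\kappa La\|\le\frac32\|a\|$. Put $\omega=\osc(X)/B$. Lemma \ref{lem:taylor} and the inequality $(1-2\eta)\omega\le e^{(1-2\eta)\omega-1}$ give
$$
|D(z)|\le\tfrac34B\,\omega e^{2\eta\omega}\|a\|^2\le\frac{3B}{4(1-2\eta)}\,e^{\omega-1}\|a\|^2.
$$
Since $\|a\|^2$ is a sum of squares of linear functionals of $X$, condition \eqref{eq:scale} implies
\begin{equation}\label{eq:rem}
\E|D(z)|\le0.9\,B\,\mathcal I.
\end{equation}

Recall that $K_s\tilde u(w)=s\,\tilde u(x)+\Phi_\kappa(y)$. Combining \eqref{eq:beta}--\eqref{eq:rem}, we obtain
$$
\E K_su(w+X)-K_s\tilde u(w)\le\bigl(0.55\kappa-0.75\kappa+0.9B+\beta\bigr)\mathcal I\le0.\qedhere
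$$
\end{proof}

\subsection{Conclusion of the proof}

Let $Z^{(1)},\dots,Z^{(n)}$ be independent centered Gaussian vectors with the covariances of $X_1,\dots,X_n$. For $0\le k\le n$ consider the potential
$$
u_k(x)=\E\Phi_\tau\bigl(x+Z^{(k+1)}+\dots+Z^{(n)}\bigr).
$$
Thus $u_n=\Phi_\tau$, $u_0(w)=\E\Phi_\tau(w+G)$ and $u_{k-1}(x)=\E u_k(x+Z^{(k)})$. Suppose that Lemma \ref{lem:step} applies to $X_k$ and $u_k$ for every $k\ge1$. Conditioning on $X_1,\dots,X_{k-1}$, we see that $\E K_su_k(w+X_1+\dots+X_k)$ is nonincreasing in $k$. Hence
$$
s\,\E\Phi_{\tau+s\kappa}(w+S)\le\E K_s\Phi_\tau(w+S)\le K_su_0(w)\le s\,u_0(w).
$$
Here the first inequality follows from \eqref{eq:subadd}, and the last from the choice $y=0$ in \eqref{eq:K}. The two signs together give
\begin{equation}\label{eq:both}
\E\Phi_{\tau+\kappa}(w+S)\le\E\Phi_\tau(w+G)\le\E\Phi_{\tau-\kappa}(w+S).
\end{equation}
Taking $\nu$ uniform and using \eqref{eq:sandwich}, we get
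\begin{equation}\label{eq:bothmax}
\Bigl|\E\max_j(w_j+S_j)-\E\max_j(w_j+G_j)\Bigr|\le(\tau+\kappa)\log p.
\end{equation}

In the setting of Theorem \ref{thm:general}, Lemma \ref{lem:gauss} and \eqref{eq:var} give \eqref{eq:beta} with $\beta=13B$. We may therefore take $\kappa=70B$ and any $\tau\ge140B$. Then \eqref{eq:both} is \eqref{eq:temp}, and \eqref{eq:bothmax} with $\tau=140B$ is \eqref{eq:max}.

In the setting of Theorem \ref{thm:main}, index the coordinates by $T$ and put $v_i=(t_i)_{t\in T}$, so that $\osc(v_i)\le1$. Take $X_i=\varepsilon_iv_i$, $Z^{(i)}=\gamma_iv_i$ and $B=1$. For $\tau\ge12$, Lemma \ref{lem:taylor} gives \eqref{eq:beta} with $\beta=1/3$, because
$$
\E|\gamma_i|^3e^{|\gamma_i|/12}\le e^{1/24}\,\E|\gamma_i|^3e^{\gamma_i^2/24}
=e^{1/24}\Bigl(\frac{12}{11}\Bigr)^2\sqrt{\frac8\pi}<2.
$$
We may therefore take $\kappa=20/3$ and $\tau=40/3$. Then \eqref{eq:bothmax} with $w=0$ is \eqref{eq:main}.

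\section{Proof of Theorem \ref{thm:vc}}

\subsection{Upper bounds}

Put $\ell=d\log(en/d)$. Since $\log|T|\le\log m_n(\mathcal C)\le\ell$, inequality \eqref{eq:vc1} follows from Theorem \ref{thm:main}.

To prove \eqref{eq:vc2}, write $S(A)=n(P(A)-P_n(A))$ and $G(A)=\sqrt n\,G_P(A)$. Let $\delta=d/n$, and choose a maximal subfamily $A_1,\dots,A_p$ with $P(A_j\triangle A_k)>\delta$ for $j\ne k$. By Theorem \ref{thm:haussler}, $\log p\le C\ell$. Partition $\mathcal C$ into cells $\mathcal C_j\ni A_j$ such that $P(A\triangle A_j)\le\delta$ for $A\in\mathcal C_j$, and put $w_j=n\sup_{\mathcal C_j}w$. For any function $V$ on $\mathcal C$,
$$
\Bigl|\sup_{\mathcal C}(nw+V)-\max_j\bigl(w_j+V(A_j)\bigr)\Bigr|
\le\Delta(V):=\sup_{P(A\triangle A')\le\delta}|V(A)-V(A')|.
$$
The vector $(S(A_j))_{j\le p}$ is a sum of independent centered vectors of oscillation at most $2$. By \eqref{eq:max}, the expectations of the finite maxima for $V=S$ and $V=G$ differ by at most $420\log p$. It remains to bound $\E\Delta(G)$ and $\E\Delta(S)$ by $C\ell$.

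The variance of $G_P(A)-G_P(A')$ is at most $P(A\triangle A')$. Dudley's entropy bound \cite[Corollary 2.2.8]{VW} and Theorem \ref{thm:haussler} give
$$
\E\Delta(G)\le C\sqrt n\int_0^{\sqrt\delta}\sqrt{d\log(e/t)}\,dt\le Cd\sqrt{\log(en/d)}\le C\ell.
$$

Let $\mathcal D$ be the family of symmetric differences $A\triangle A'$ of probability at most $\delta$, and let $M=\E\sup_{\mathcal D}nP_n$. Then $\E\Delta(S)\le M+d$. The family $\mathcal D$ has at most $e^{2\ell}$ traces on the sample. Symmetrization, the elementary bound $r(U)\le\sqrt{2\log|U|}\,\max_{t\in U}|t|_2$ and Jensen's inequality give
$$
M\le n\delta+2\,\E\sup_{A\in\mathcal D}\sum_{i=1}^n\varepsilon_i\mathbf 1_A(x_i)
\le d+4\sqrt{\ell M}\le d+\frac M2+8\ell.
$$
Thus $M\le2d+16\ell$, which proves \eqref{eq:vc2}.

\subsection{Lower bounds}

Let $\mu_k$ be the expected maximum of $k$ independent standard normal variables. Recall that $\mu_k\ge c_0\sqrt{\log k}$ for an absolute constant $c_0\in(0,1]$. Put
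$$
N=\frac nd,\qquad C_0=\frac8{c_0^2},\qquad k=\Bigl\lceil\frac{C_0N}{\log(eN)}\Bigr\rceil,\qquad m=\frac Nk.
$$
Since $\log(eN)\le2\sqrt N$, we have $k\ge\sqrt{eN}$. Consequently,
\begin{equation}\label{eq:m}
\frac{\log(eN)}{2C_0}\le m\le\frac{\log(eN)}{C_0}\le\frac{\mu_k^2}4.
\end{equation}
Let $\mathcal X$ consist of an array with $d$ rows and $k$ columns, together with one extra point. Let $\mathcal C$ be the family of subsets of the array with at most one point in each row. Its VC dimension is $d$.

For \eqref{eq:vc2}, let $P$ be uniform on the array, so that each of its points has mass $m/n$. Then $S(A)\le nP(A)\le dm$ for all $A\in\mathcal C$. The Gaussian process can be realized as $G(A)=\sqrt m\sum_{x\in A}(\gamma_x-\bar\gamma)$, where the $\gamma_x$ are independent standard normal variables and $\bar\gamma$ is their average over the array. Choosing the largest $\gamma_x$ in each row gives $\E\sup_{\mathcal C}G\ge d\sqrt m\,\mu_k\ge2dm$. So the left side of \eqref{eq:vc2}, with $w=0$, is at least $dm/n$.

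For \eqref{eq:vc1}, suppose first that $m\ge1$. Let the sample contain each point of the array $\lfloor m\rfloor$ times, and fill the remaining places with the extra point. Then $r(T)\le d\lfloor m\rfloor$, while $g(T)\ge d\sqrt{\lfloor m\rfloor}\,\mu_k\ge2d\lfloor m\rfloor$. If $m<1$, take one point from each row instead, so that $T$ is the set in Remark \ref{rem:cube} with $d$ free coordinates. In both cases $|r(T)-g(T)|\ge dm/10$.

By \eqref{eq:m}, $dm\ge c\ell$. This completes the proof.

\section{Comparison with earlier bounds}

Write $R_4$ and $R_\infty$ for the largest $\ell_4$ and $\ell_\infty$ norms of a point of $T$. The closest earlier result that we know is \cite[Theorem 3.9]{Sharma}, which gives
$$
|r(T)-g(T)|\le C\max\bigl\{R_4(\log|T|)^{3/4},\ R_\infty\log|T|\bigr\}.
$$
After a translation and a rescaling, \eqref{eq:main} reads $|r(T)-g(T)|\le40R_\infty\log|T|$. Thus the first term of the maximum can be deleted.

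For a class of VC dimension $d$, the normalized complexities are at most of order $\sqrt{d/n}$. Up to powers of $\log(en/d)$, Theorem \ref{thm:tal} bounds their difference by $(d/n)^{3/4}$. For the empirical process, whose summands are skewed, the third-order smoothing argument of \cite{Chatterjee} and \cite{CCK} gives $(d/n)^{2/3}$. Theorem \ref{thm:vc} replaces both exponents by $1$ and identifies the logarithmic factor.

The related problem of normal approximation in Kolmogorov distance has advanced rapidly; see \cite{GZ}, \cite{LM}, \cite{CCKK} and \cite{Rect}. For summands bounded by $B$, with normalized coordinate variances and arbitrary correlations, Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} obtain the sharp bound $CBn^{-1/2}\log(ep)\,\E|Z|_\infty$ over rectangles, where $Z=G/\sqrt n$. These results control probabilities, which ours do not. On the other hand, the factor $\E|Z|_\infty$ can be of order $\sqrt{\log p}$, and the bound is then vacuous once $\log p$ exceeds $n^{1/3}$. Inequality \eqref{eq:max} has no such factor and no condition on the variances. For fixed $B$, its error is negligible compared with $\sqrt{n\log p}$ throughout the range $\log p=o(n)$.

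Finally, \eqref{eq:temp} does not involve $p$ at all. Suppose that a learning rule selects an index $J$ whose mutual information with the sample is $I$. Let $\nu$ be the law of $J$, restricted to its support. Then \eqref{eq:softmax} and \eqref{eq:temp} give, for every $\tau\ge140B$,
$$
\E S_J\le\E\Phi_\tau(G)+(\tau+70B)I.
$$
Estimating the first term by Jensen's inequality gives a Bernstein form of the information-theoretic bounds of \cite{RZ} and \cite{XR}. Keeping that term retains the correlations between hypotheses. For instance, $\E S_J\le\E\max_jG_j+210BI$.

\section{Examples}

\subsection{Lipschitz images}

Let $T\subset[0,1]^n$ be finite and let $\phi:T\to[0,1]^k$ be $1$-Lipschitz for the Euclidean distances. The Sudakov--Fernique inequality gives $g(\phi(T))\le g(T)$. By Theorem \ref{thm:main},
$$
r(\phi(T))\le r(T)+40\log|T|.
$$
This is a contraction inequality with leading constant $1$, for maps that need not act coordinatewise.

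\subsection{Unbounded multipliers}

Let $\xi_1,\dots,\xi_n$ be independent and centered, with variance $1$ and $\E\xi_i^2e^{|\xi_i|/B}\le e$. For finite $T\subset[0,1]^n$, the vectors $(\xi_it_i)_{t\in T}$ have scale $B$. Hence
$$
\Bigl|\E\max_{t\in T}\sum_{i=1}^n\xi_it_i-g(T)\Bigr|\le210B\log|T|.
$$
This includes Laplace multipliers, for which Talagrand's estimate in its original form fails \cite[Remark 4.2]{Sharma}.

\subsection{Graph bisection}

Consider a random graph on an even number $N$ of vertices, with each edge present independently with probability $\lambda/N$. Let $\mathrm{Bis}$ be the smallest number of edges across a partition into two equal parts. Put
$$
e_N=N^{-3/2}\,\E\max_\sigma\sum_{i<j}\gamma_{ij}\sigma_i\sigma_j,
$$
where the $\gamma_{ij}$ are independent standard normal variables and $\sigma$ ranges over balanced sign vectors. Apply \eqref{eq:max} with one summand for each pair of vertices, $B=1$ and $p\le2^N$. This gives
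$$
\Bigl|\frac{\E\,\mathrm{Bis}}N-\frac\lambda4+\frac{e_N}2\sqrt{\lambda\Bigl(1-\frac\lambda N\Bigr)}\Bigr|\le210\log2.
$$
Dembo, Montanari and Sen \cite{DMS} obtained this expansion for $N\to\infty$, where $e_N$ tends to the Parisi constant $0.763\ldots$, with a remainder $o(\sqrt\lambda)$ as $\lambda\to\infty$. The usual smoothing argument gives $O(\lambda^{1/3})$. The inequality above shows that the remainder is bounded.

\section{Discussion and open problems}

Theorem \ref{thm:vc} shows that the logarithm of the growth function governs the accuracy of the Gaussian approximation. The factor $\log(en/d)$, which chaining removes from the leading term $\sqrt{d/n}$, cannot be removed from the error term.

We have not optimized the constants. The best constant in \eqref{eq:main} is at least $1/2$: the indicators of $k$ disjoint blocks of size $\lfloor\frac12\log k\rfloor$ have $r(T)\le\frac12\log k$ and $g(T)=(1+o(1))\log k$. We do not know its value.

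It would also be interesting to know whether $\log|T|$ can be replaced by Talagrand's chaining functional $\gamma_1(T,\ell_\infty)$, and whether analogues hold for sequential complexities or for min--max problems. In each case the log-concavity behind \eqref{eq:tangent} is no longer directly available.

\end{document}
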